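# Sensitivity of Piecewise Constant Subgradient Systems: A Sharp Exponent, and Polynomial Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the subgradient flow of a convex function on $\mathbb R^n$ with $m$ affine pieces, the effect of a perturbation is known to be at most a constant times the largest norm of its integral, uniformly over constant external fields. The known constant is exponential in $m$. We compare the best constant $C^*$ with a static condition number $\Gamma$ of the system, and prove that
$$\Gamma\le C^*\le m^{32n(n+2)}\,\Gamma^{\lfloor n/2\rfloor}.$$
The exponent of $\Gamma$ is optimal for every $n\ge2$. We also show that, when the dimension grows, $C^*$ can be exponential in $m$ even though $\Gamma=O(\sqrt m)$.

## I. Introduction

This paper concerns the size of the constant in a sensitivity bound for hybrid systems. Let $\Phi$ be a maximum of $m$ affine functions on $\mathbb R^n$, and compare the solutions of
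$$\dot x\in-\partial\Phi(x)+\lambda,\qquad \dot{\tilde x}\in-\partial\Phi(\tilde x)+\lambda+u(t),$$
started at the same point. Sharifnassab, Tsitsiklis, and Golestani [1] proved that
$$\|\tilde x(t)-x(t)\|\le C\,\sup_{\tau\le t}\Big\|\int_0^\tau u(s)\,ds\Big\|,\tag{1}$$
with $C$ independent of $u$, $t$, the initial point, and the field $\lambda$. Their constant acquires a factor $m2^{m+1}$ at each step of an induction on the dimension, along with several geometric factors. The first open problem in [1] asks whether exponential growth in $m$ is necessary, or whether a polynomial constant is possible.

Some geometric factor must be present. Take $\Phi(x)=\max\{0,|x_1|-\epsilon x_2\}$, for which the origin is an equilibrium. At any point $(0,x_2)$ with $0\le x_2\le1/\epsilon$, a unit displacement activates either of the drifts $(\pm1,\epsilon)$. Rapid alternation between them carries the state a distance of order $1/\epsilon$. This mechanism is static: it averages drifts that are all available near one point. We measure it by a condition number $\Gamma$, which is a lower bound on every valid $C$. The question is how much further the dynamics can amplify a perturbation.

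We prove that (1) holds with $C=m^{32n(n+2)}\Gamma^{\lfloor n/2\rfloor}$, and that for $n\ge2$ no smaller power of $\Gamma$ works. This answers the question in [1] in two parts. In each fixed dimension, the best constant is bounded by a polynomial in $m$ and $\Gamma$. In growing dimension, it can be exponential in $m$ while $\Gamma=O(\sqrt m)$.

The bound (1) has been applied to state space collapse and delay stability under Max-Weight scheduling [2], [3]. It was extended to discrete time in [4], where it was also shown to fail for some potentials with infinitely many pieces. These works take the constant from [1], and we know of no later improvement of it.

Lipschitz bounds for the related Skorokhod problem on a polyhedron are due to Dupuis and Ishii [5] and, with explicit constants, to Krejčí and Vladimirov [6]. There are also bounds on the orbits of discrete iterations with finitely many increments, from the perceptron cycling theorem [7] to recent work on inexact greedy dynamics [8]. The number $\Gamma$ is an error-bound constant in the tradition of Hoffman [9], and is related to the constant $\gamma$ of [1, Lemma 4].

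From [1] we borrow the orthogonal splitting of locally low-dimensional dynamics, and the use of convexity to count phases. We add up local errors by restarting the perturbed solution on the exact one, a standard device in numerical analysis [10]. The main new ingredient is a confinement result (Proposition 1), which lets the induction advance by two dimensions for each factor of $\Gamma$.

Section II contains the definitions and Section III the results. The proofs occupy Sections IV and V, and Section VI discusses consequences and remaining questions.

## II. Preliminaries

### A. Notation

Norms and distances $d(\cdot,\cdot)$ are Euclidean, and the distance to the empty set is infinite. We write $\operatorname{Conv}S$ and $\operatorname{aff}S$ for the convex and affine hulls of $S$, and $\dim S$ for the dimension of the latter. The projection of $p$ on a subspace $L$ is $p_L$. A *segment* is a nonempty closed convex subset of a line, so it may be a point or be unbounded. The length of an interval $I$ is $|I|$.

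### B. Perturbed Subgradient Systems

Let $\mathcal M\subset\mathbb R^n$ be a set of $m$ vectors, called *drifts*, and let
$$\Phi(x)=\max_{\mu\in\mathcal M}\,(-\mu^Tx+b_\mu).$$
Following [1], we call $F=-\partial\Phi$ a *finitely piecewise constant subgradient* (FPCS) system. The *active set* $\mathcal M(x)$ consists of the drifts that attain the maximum, and $F(x)=\operatorname{Conv}\mathcal M(x)$. Convexity gives
$$(v-v')^T(x-x')\le0,\qquad v\in F(x),\ v'\in F(x').\tag{2}$$
The set $F^{-1}(v)=\{x: v\in F(x)\}$ consists of the minimizers of $\Phi(x)+v^Tx$. It is closed and convex, and it is nonempty for $v\in\operatorname{Conv}\mathcal M$.

**Definition 1 (Sensitivity Constant).** Let $U:[0,T]\to\mathbb R^n$ be right-continuous, with $U(0)=0$. A *perturbed trajectory* of $F+\lambda$ is a function $\tilde x$ such that, for some measurable $\zeta$,
$$\tilde x(t)=\tilde x(0)+\int_0^t\zeta(\tau)\,d\tau+U(t),\qquad \zeta(t)\in F(\tilde x(t))+\lambda .$$
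It is *unperturbed* if $U=0$. We let $C^*$ be the least constant for which
$$\|\tilde x(t)-x(t)\|\le C^*\sup_{\tau\le t}\|U(\tau)\|$$
for all $\lambda$, all perturbed trajectories $\tilde x$ of $F+\lambda$, and all $t$. Here $x$ is the unperturbed trajectory of $F+\lambda$ from $\tilde x(0)$.

**Lemma 1 ([1, Lemmas 1 and 2]).** *An FPCS system $F$ has a unique unperturbed trajectory from each point. Its right derivative at time $t$ is the element of least norm in $F(x(t))$. This derivative is piecewise constant, and its norm strictly decreases whenever it changes.*

### C. The Static Condition Number

Let $\mathcal U_r(x)=\bigcup_{\|y-x\|\le r}\mathcal M(y)$.

**Definition 2 (Static Condition Number).** We let $\Gamma$ be the least number in $[1,\infty]$ such that
$$d\big(x,F^{-1}(v)\big)\le\Gamma r\quad\text{for all }x\in\mathbb R^n,\ r>0,\ v\in\operatorname{Conv}\mathcal U_r(x).\tag{3}$$

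Thus a velocity obtained by averaging drifts found within distance $r$ is available at a single point within distance $\Gamma r$. The systems $F$ and $F+\lambda$ have the same $\Gamma$. The next lemma is proved in the Appendix.

**Lemma 2 (Finiteness).** *Consider the matrix with rows $(\mu^T,1)$, $\mu\in\mathcal M$. Let $\beta$ bound the absolute values of the entries of the inverses of its nonsingular submatrices. Then*
$$\Gamma\le\max\{1,\ (n+1)^{3/2}\beta\operatorname{diam}\mathcal M\}.$$

## III. Main Results

**Theorem 1 (Sensitivity Bound).** *Every FPCS system on $\mathbb R^n$, $n\ge1$, with $m$ drifts satisfies*
$$\Gamma\ \le\ C^*\ \le\ m^{32n(n+2)}\,\Gamma^{\lfloor n/2\rfloor}.$$

**Theorem 2 (Sharpness).** *Let $n\ge2$, $\ell=\lfloor n/2\rfloor$, and $0<\epsilon\le1/2$. There is an FPCS system on $\mathbb R^n$ with $m=2\ell+1$ drifts and all $b_\mu=0$, such that*
$$\Gamma\le 8\sqrt n/\epsilon,\qquad C^*\ge\epsilon^{-\ell}.$$

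Letting $\epsilon\to0$ rules out every bound $C^*\le c(n,m)\Gamma^a$ with $a<\lfloor n/2\rfloor$. Taking $\epsilon=1/2$ gives systems with $\Gamma\le16\sqrt m$ and $C^*\ge2^{(m-1)/2}$. Hence no bound is jointly polynomial in $n$, $m$, and $\Gamma$.

The difficulty in Theorem 1 lies in the exponent. Suppose that the drifts near the state span an affine space $E$, and that motion in lower dimensions causes errors of size $\rho$. The state may then stray by about $\Gamma\rho$. Excluding drifts outside $E$ from a whole ball of that radius costs another factor $\Gamma$, so a direct induction loses one factor per dimension.

We show instead that the state stays in a thin neighborhood of a union of segments, along which drifts spanning $E$ remain close. The width of this neighborhood involves no new factor of $\Gamma$, and other drifts need only be excluded there.

## IV. Proof of Theorem 1

Subsection A collects basic estimates. Subsection B proves the confinement result, Subsection C derives two induction steps from it, and Subsection D combines them.

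If $m=1$, then $C^*=\Gamma=1$. We therefore assume $m\ge2$, fix $\theta>0$, and set
$$N=m^{n+1},\qquad K=3N^2\ge48 .$$
A *trajectory* will mean an unperturbed trajectory of $F+\lambda$ for some $\lambda$. Its field $\lambda$ is regarded as part of its data.

### A. Faces and Deviations

The *face* of an active set $S$ is the polyhedron $Q_S=\{x:\mathcal M(x)\supseteq S\}$. Let
$$\Sigma_k=\{x:\dim\mathcal M(x)\ge k\}.$$
This is the union of the faces $Q_S$ with $\dim S\ge k$.

**Lemma 3 (Properties of Faces).**

(a) *There are at most $N$ active sets. If $\operatorname{aff}S$ contains a translate of a subspace $L$, then $p\mapsto p_L$ is constant on $Q_S$.*

(b) *A trajectory $x$ has at most $N$ affine pieces. For each $\rho>0$, any compact time interval splits into at most $K$ closed intervals, in whose interiors $x$ is affine and the collection of faces within distance $\rho$ of $x(t)$ is constant. In particular, $\mathcal U_\rho(x(t))$ is constant there.*

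(c) *Let $E=\operatorname{aff}\mathcal U_r(x)$. For a dense set of $v\in\operatorname{Conv}\mathcal U_r(x)$, every $p\in F^{-1}(v)$ satisfies $\operatorname{aff}\mathcal M(p)\supseteq E$. Consequently, some $p$ with this property is within distance $\Gamma r$ of $x$.*

*Proof.* (a) Let $B$ be an affine basis of $S$. The affine functions indexed by $S$ agree at some point, so they are affine combinations of those indexed by $B$. Thus $Q_S=\{x:\mathcal M(x)\supseteq B\}$, and $B$ determines $S=\bigcap_{x\in Q_S}\mathcal M(x)$. There are at most $m^{n+1}$ choices of $B$. For $\mu,\mu'\in S$, the function $(\mu-\mu')^Tp$ is constant on $Q_S$, which gives the second assertion.

(b) By Lemma 1, the active set determines the velocity, and a velocity is never resumed once it is abandoned. On an affine piece, the times at which $d(x(t),Q_S)\le\rho$ form an interval. Cutting at the endpoints of these intervals leaves at most $N(2N+1)\le K$ pieces.

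(c) Choose $v$ outside the affine hulls of active sets that fail to contain $E$. This excludes finitely many proper affine subspaces of $E$. Then apply (3). ∎

We call the subdivision in (b) a *$\rho$-partition*.

A *driven path* of $F+\lambda$ is an absolutely continuous solution of
$$\dot y(t)\in F\big(y(t)+U(t)\big)+\lambda\quad\text{a.e.},$$
where $U$ is measurable and $\|U(t)\|\le\theta$. The right-hand side is bounded, has nonempty compact convex values, and is measurable in $t$ and upper semicontinuous in $y$. Solutions therefore exist from every initial condition [11]. By (2), driven paths with the same $U$ and with fields $\lambda,\lambda'$ satisfy
$$\|y(t)-y'(t)\|\le\|y(s)-y'(s)\|+(t-s)\|\lambda-\lambda'\|,\qquad s\le t.\tag{4}$$
In particular, they are unique.

**Definition 3 (Deviation).** Let $x$ be a trajectory on a bounded interval $I$. Its *deviation* $\delta(x,I)$ is the supremum of $\|y(t)-x(t)\|$ over all $s\le t$ in $I$ and all driven paths $y$ that have the same field as $x$ and satisfy $y(s)=x(s)$.

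**Lemma 4 (Properties of the Deviation).**

(a) *If $I$ is split into closed intervals $I_1,\dots,I_q$, then $\delta(x,I)\le\sum_i\delta(x,I_i)$. Removing the endpoints of an interval does not change the deviation.*

(b) *If trajectories $x,z$, with fields $\lambda,\lambda'$, stay within distance $h$ of each other on $I$, then*
$$\delta(x,I)\le\delta(z,I)+2h+|I|\,\|\lambda-\lambda'\|.$$

*Proof.* (a) At a subdivision time $\tau$, start a second driven path $y'$ at $x(\tau)$, with the same $U$ as $y$. By (4), for $t\ge\tau$,
$$\|y(t)-x(t)\|\le\|y(\tau)-x(\tau)\|+\|y'(t)-x(t)\|.$$
Induction proves the first assertion. The second follows from it and from the bound $\delta(x,I)\le|I|\operatorname{diam}\mathcal M$.

(b) Compare the driven paths from $x(s)$ and $z(s)$, with the same $U$, by (4). ∎

### B. Confinement near a Union of Segments

Suppose that large deviations can arise only near a set $G$ of segments. A perturbation might carry the state along $G$ to a place where the flow leaves $G$. We show that a path that starts from an equilibrium in $G$ cannot escape in this way.

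**Proposition 1 (Confinement).** *Let $f$ be an FPCS system on a Euclidean space, with at most $K$ active sets and with $0\in f(0)$. Let $G\ni0$ be a union of at most $K$ segments. Let $\rho>0$ and $R=K^{12}\rho$, and let $\mathcal O$ be the connected component of $0$ in $\{p:d(p,G)<R\}$. Suppose that $\mathcal O$ is bounded and that:*

> (H) *Every trajectory of any system $f+\eta$ that stays in $\mathcal O$, at distance greater than $\rho$ from $G$, has deviation at most $\rho$.*

*Then every driven path of $f$ that starts at $0$ stays in $\mathcal O$.*

*Proof.* Discard the segments outside $\mathcal O$, which are at distance at least $R$ from every point of $\mathcal O$. The remaining segments are compact, and $\mathcal O=\{p:d(p,G)<R\}$. Set
$$r=4K^2\rho,\qquad D=36K^2r=144K^4\rho.$$

Suppose that a driven path $y$ from $0$ reaches distance $R/2$ from $G$, for the first time at $t^*$. Let $y^*=y(t^*)$, let $\varphi_t$ be the unperturbed flow of $f$, and define
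$$g(p)=\inf_{t\ge0}\|\varphi_t(p)-y^*\|.$$
This function is $1$-Lipschitz by (4), and it is nondecreasing along the flow. Moreover, $g(0)=\|y^*\|\ge R/2$ and $g(y^*)=0$. We will find a range of values of $g$ that $y$ cannot cross.

*Marks.* For each segment $\Lambda$ of $G$, choose Cartesian coordinates $p=(p_\parallel,p_\perp)$ in which $\Lambda=J\times\{0\}$, for an interval $J$. We call $p_\parallel$ the *position* of $p$.

The flow of $f$ has at most $K$ velocities. Consider each such velocity $\xi$ with $\xi_\perp\neq0$, and put $\nu=\xi_\perp/\|\xi_\perp\|$. For each integer $1\le j\le r/(3\rho)$ and each segment $\Lambda'$ of $G$, define the compact convex sets
$$P_{\xi,j}=\{p\in f^{-1}(\xi):\ p_\parallel\in J,\ \|p_\perp\|\le r,\ \nu^Tp_\perp=3j\rho\},$$
$$W_{\xi,j,\Lambda'}=\{p\in\Lambda':\ |\nu^Tp_\perp-3j\rho|\le\rho\}.$$
The *marks* of $\Lambda$ are the endpoints of $J$, together with the least and greatest positions of each of these sets that is nonempty. Their number is at most
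$$2+K\cdot\tfrac43K^2\cdot2(K+1)\le3K^4.$$

The numbers $g(s,0)$, for all marks $s$ of all segments, are the *critical values*. There are at most $3K^5$ of them. A number is *regular* if it is less than $R/4$ and differs from every critical value by more than $3r$.

**Claim.** *If a trajectory $x$ of $f$ stays in $\mathcal O$ during a compact interval $I$, and $g(x(t))$ is regular throughout $I$, then $\delta(x,I)\le D$.*

*Proof of Claim.* Split $I$ into at most $K(2K+1)\le3K^2$ intervals such that, in the interior of each, $x$ is affine and is either farther than $\rho$ from $G$ or within $\rho$ of one fixed segment. In the first case, (H) bounds the deviation by $\rho$. By Lemma 4(a), it suffices to prove $\delta(x,I')\le12r$ on an interval $I'$ of the second kind.

Let $\Lambda$ be the corresponding segment, and use its coordinates. On $I'$ we have $\|x_\perp\|\le\rho$. By regularity and the Lipschitz property of $g$, the position $x_\parallel$ differs from each mark by more than $2r$. Hence there are consecutive marks $s_1<s_2$ in $J$ with
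$$s_1+2r<x_\parallel(t)<s_2-2r,\qquad t\in I'.\tag{5}$$

We first construct a line that runs beside $x$ and avoids $G$. Follow the flow from one of the points $x(t)$, $t\in I'$. The cylinder
$$Z=\{p:s_1\le p_\parallel\le s_2,\ \|p_\perp\|\le r\}$$
is at distance at least $R/2-r>R/4$ from $y^*$. Since $g(x(t))<R/4$, the flow leaves $Z$, and $g$ remains constant until the flow first meets the boundary of $Z$. This cannot happen at position $s_1$ or $s_2$, because $g$ would then be within $r$ of a critical value. Thus the flow reaches $\|p_\perp\|=r$ while its position stays in $(s_1,s_2)$.

On one of its affine pieces, with velocity $\xi$ say, $\|p_\perp\|$ increases by at least $(r-\rho)/K\ge3(K+1)\rho$. Along this piece, $p_\perp=h+\tau\nu$, where $h\perp\nu$ is fixed and $\tau$ increases from $\tau_1$ to $\tau_2$. The increase of $\|p_\perp\|$ is positive and at most $|\tau_2|-|\tau_1|$. Therefore
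$$\tau_2-|\tau_1|\ge3(K+1)\rho.$$
The piece thus meets $P_{\xi,j}$ for at least $K+1$ values of $j$. Since $(s_1,s_2)$ contains no mark, the positions of each of these sets cover $[s_1,s_2]$.

Likewise, if $W_{\xi,j,\Lambda'}$ has a position in $(s_1,s_2)$, then its positions cover $[s_1,s_2]$. In that case $\Lambda'$ has only one point at each position. For fixed $\xi$ and $\Lambda'$ the sets $W_{\xi,j,\Lambda'}$ are disjoint, so this happens for at most one $j$. Among our $K+1$ values, we can therefore choose $j$ such that no $W_{\xi,j,\Lambda'}$ has a position in $(s_1,s_2)$.

By convexity, there is an affine map $q:[s_1,s_2]\to P_{\xi,j}$ with $q_\parallel(s)=s$. Put
$$z(t)=q(x_\parallel(t)),\qquad t\in I'.$$
By (5) and the choice of $j$, we have $\rho<d(z(t),G)\le r$. Also $\|z-x\|\le2r$. Since $z$ is affine and $\xi\in f(z(t))$, the path $z$ is a trajectory of $f+\eta$, where $\eta=\dot z-\xi$. By (H), $\delta(z,I')\le\rho$.

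It remains to bound $\eta$. Write $T=|I'|$ and $a=\dot x-\xi$. By (2),
$$a^T\big(x(t)-q(s)\big)\le0,\qquad s\in[s_1,s_2].\tag{6}$$
Take $s=x_\parallel(t)$. Since $\nu^T(z_\perp-x_\perp)\ge2\rho$ and $T\|\dot x_\perp\|\le2\rho$, we obtain
$$2\rho\|\xi_\perp\|\le\xi_\perp^T(z_\perp-x_\perp)\le\dot x_\perp^T(z_\perp-x_\perp)\le\frac{2\rho}{T}\cdot2r.$$
Hence $T\|\xi_\perp\|\le2r$ and $T\|a_\perp\|\le3r$. Taking $s=x_\parallel(t)\pm2r$ in (6), as (5) permits, gives $|a_\parallel|\le\|a_\perp\|$. Consequently,
$$T\|\eta\|\le T|a_\parallel|+T\|\dot z_\perp\|+T\|\xi_\perp\|\le3r+2r+2r=7r.$$
Lemma 4(b) now gives $\delta(x,I')\le\rho+4r+7r\le12r$. This proves the claim. ∎

We return to the path $y$. The numbers $c\in[2D,R/5]$ for which $[c,c+2D]$ contains a nonregular value form a set of measure at most
$$3K^5(2D+6r)\le1296K^9\rho<R/5-2D.$$
We can therefore choose $c\ge2D$ such that all of $[c,c+2D]$ is regular.

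Let $t_0$ be the last time before $t^*$ at which $g(y(t_0))=c$, so that $g(y(t))\le c$ on $[t_0,t^*]$. Let $x$ be the trajectory of $f$ with $x(t_0)=y(t_0)$. For $t\le t^*$, and as long as $\|x-y\|\le2D$, we have
$$c\le g(x(t))\le c+2D,\qquad d(x(t),G)\le R/2+2D<R.$$
The claim then improves the bound to $\|x-y\|\le D$. By continuity, this bound persists up to $t^*$. But then
$$c\le g(x(t^*))\le\|x(t^*)-y^*\|\le D,$$
a contradiction. ∎

### C. Two Induction Steps

For $k\ge1$ and $\rho\ge\theta$, consider the following statements about all trajectories $x$ and all bounded intervals $I$.

- $\mathrm A_k(\rho)$: if $d(x(t),\Sigma_k)>\rho$ throughout $I$, then $\delta(x,I)\le\rho$.
- $\mathrm B_k(\rho)$: if $\dim\mathcal U_\rho(x(t))\le k$ throughout $I$, then $\delta(x,I)\le\rho$.

Each statement remains true when $\rho$ is increased.

Both induction steps use the following reduction, adapted from [1]. Let $E$ be an affine space parallel to a subspace $L$. Let $z$ be an affine trajectory of $F+\lambda$ on $I=[t_0,t_1]$, such that
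$$\mathcal M(z(t_0))\subseteq E,\qquad w:=\dot z\in L^\perp.$$
Since $w-\lambda\in E$, the vectors $\mu+\lambda-w$, for $\mu\in\mathcal M\cap E$, lie in $L$. The *reduced system* $f$ is the FPCS system on $L$ with potential
$$e\mapsto\max_{\mu\in\mathcal M\cap E}\big(-(\mu+\lambda-w)^Te+b_\mu-\mu^Tz(t_0)\big).$$
It satisfies $0\in f(0)$, and parts (a) and (b) of Lemma 3 apply to it with the same $N$ and $K$. We mark its sets with a superscript $f$.

**Lemma 5 (Reduction).**

(a) *Let $t\in I$ and $e\in L$, with $\mathcal U_r(z(t)+e)\subseteq E$. Up to translation by $\lambda-w$, the active sets of $F$ within distance $r$ of $z(t)+e$ are exactly those of $f$ within distance $r$ of $e$.*

*For the remaining parts, suppose that $\rho\ge\theta$ and that a set $\mathcal O\subseteq L$ satisfies*
$$\mathcal U_{2\rho}(z(t)+e)\subseteq E,\qquad t\in I,\ e\in\mathcal O.\tag{7}$$

(b) *If $\mathrm A_k(\rho)$ or $\mathrm B_k(\rho)$ holds for $F$, then the same statement holds for those trajectories of the systems $f+\eta$, $\eta\in L$, that stay in $\mathcal O$.*

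(c) *If all driven paths of $f$ from $0$ stay in $\mathcal O$, then $\delta(z,I)\le\sup_{e\in\mathcal O}\|e\|$.*

*Proof.* A translation in $L^\perp$ changes all affine pieces indexed by $\mathcal M\cap E$ by the same amount. Thus, if $\mathcal M(z(t)+p)\subseteq E$, this set is the active set of $f$ at $p_L$, up to translation. In particular,
$$F(z(t)+p)+\lambda=w+f(p_L).\tag{8}$$
This proves (a).

For (b), let $e(\cdot)$ be a trajectory of $f+\eta$ in $\mathcal O$ that satisfies the hypothesis of the statement. By (8) and (a), $z(t_0)+e(\cdot)$ is a trajectory of $F+\lambda-w+\eta$ that satisfies the same hypothesis. Driven paths started on it therefore stay within $\rho$ of it. By (7), equation (8) applies at every point where these paths evaluate $F$. When $U$ takes values in $L$, they are thus the translates by $z(t_0)$ of the driven paths of $f+\eta$.

For (c), let $e$ be the driven path of $f$ with perturbation $U_L$ and $e(s)=0$. By (8), $z+e$ is the driven path of $F+\lambda$ from $z(s)$ with perturbation $U$. ∎

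The first step does not involve $\Gamma$.

**Proposition 2.** *$\mathrm A_k(\rho)$ implies $\mathrm B_k(K^{15}\rho)$.*

*Proof.* Put $\rho'=K^{15}\rho$. Let $x$ be a trajectory with field $\lambda$ and with $\dim\mathcal U_{\rho'}(x(t))\le k$. Consider an interval $I=[t_0,t_1]$ of a $\rho$-partition, and let $\xi$ be the velocity on it. If $d(x(t),\Sigma_k)>\rho$ in the interior of $I$, then $\delta(x,I)\le\rho$.

Otherwise, $x$ stays within $\rho$ of one face $Q_S$ with $\dim S=k$. Let $E=\operatorname{aff}S$, with parallel subspace $L$. Then $\mathcal U_{\rho'}(x(t))\subseteq E$ on $I$, and Lemma 3(a) gives $|I|\,\|\xi_L\|\le2\rho$. Define
$$z(t)=x(t)-(t-t_0)\xi_L.$$
This path stays within $2\rho$ of $x$, so its active drifts lie in $E$. Its velocity is in $L^\perp$, so its active set is constant. Hence $z$ is a trajectory with field $\lambda-\xi_L$, and Lemma 4(b) gives $\delta(x,I)\le\delta(z,I)+6\rho$.

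Form the reduced system $f$. Since $\dim L=k$, the set $G=\Sigma_k^f\cup\{0\}$ has at most $N+1\le K$ points. The set $\mathcal O$ of Proposition 1 therefore lies within $2K^{13}\rho$ of $0$. Condition (7) holds because $2K^{13}\rho+4\rho\le\rho'$, and Lemma 5(b) gives (H). By Proposition 1 and Lemma 5(c), $\delta(z,I)\le2K^{13}\rho$.

Summing over the partition bounds the deviation of $x$ by $K(2K^{13}+6)\rho\le\rho'$. ∎

**Proposition 3.** *$\mathrm A_k(\rho)$ and $\mathrm B_k(\rho)$ together imply $\mathrm A_{k+2}(K^{16}\Gamma\rho)$.*

*Proof.* Put $R=K^{13}\rho$ and $\rho'=K^{16}\Gamma\rho$. Let $x$ be a trajectory with field $\lambda$ that stays farther than $\rho'$ from $\Sigma_{k+2}$. Since $3\Gamma R\le\rho'/2$, Lemma 3(c) yields
$$\dim\mathcal U_{3R}(p)\le k+1\quad\text{whenever }\|p-x(t)\|\le\rho'/2.\tag{9}$$

Consider an interval $I$ of a $\rho$-partition. Let $\xi$ be the velocity on it, and let $S=\mathcal U_\rho(x(t))$ for interior $t$. If $\dim S\le k$, then $\delta(x,I)\le\rho$. Otherwise, $E=\operatorname{aff}S$ has dimension $k+1$. Let $L$ be its parallel subspace.

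*Moving the trajectory onto a face.* Since $\xi-\lambda\in\operatorname{Conv}S$, we can choose $v$ in the dense set of Lemma 3(c) with $|I|\,\|\xi-\lambda-v\|\le\rho$. At both endpoints of $I$ we have $\mathcal U_\rho(x(t))\supseteq S$, so $x(t)$ is within $\Gamma\rho$ of a point of $F^{-1}(v)$. Let $z$ be the affine path on $I$ that joins these two points.

The path $z$ lies in $F^{-1}(v)$, so it is a trajectory with field $\lambda'=\dot z-v$. We have $\|z-x\|\le\Gamma\rho$ and $|I|\,\|\lambda'-\lambda\|\le3\Gamma\rho$. Thus
$$\delta(x,I)\le\delta(z,I)+5\Gamma\rho.\tag{10}$$
Since $\Phi$ is affine along $z$, the drifts active at its midpoint are active along all of it. Their affine hull contains $E$, so $\dot z\in L^\perp$ by Lemma 3(a). By (9), $\operatorname{aff}\mathcal M(z(t))=E$ throughout $I$.

*The segments.* Form the reduced system $f$ of $z$, and let
$$G=\{e\in\Sigma_k^f:\ \dim\mathcal U^f_{2\rho}(e)=k+1\}.$$
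This set contains $0$. Since $\dim L=k+1$, each of the at most $N$ faces that make up $\Sigma_k^f$ is a segment. Along such a face, each drift belongs to $\mathcal U^f_{2\rho}(e)$ on a closed interval, possibly empty. Hence $G$ is a union of at most $N(2m+1)\le K$ segments.

Let $\mathcal O$ be the component of $0$ in $\{e:d(e,G)<R\}$. Since $R+2\rho\le2R$,
$$\dim\mathcal U^f_{2R}(e)=k+1,\qquad e\in\mathcal O.\tag{11}$$

*Excluding drifts outside $E$.* Let $\mathcal O_1$ be the component of $0$ in $\mathcal O\cap\{\|e\|<\rho'/4\}$, and fix $t\in I$. We show that
$$\operatorname{aff}\mathcal U_{2R}(z(t)+e)=E,\qquad e\in\mathcal O_1.\tag{12}$$
This holds at $e=0$ by (9). If it holds at $e$, then (9) forces $\mathcal U_{3R}(z(t)+e)\subseteq E$. For any $e'\in\mathcal O_1$ within $R$ of $e$, we then have $\mathcal U_{2R}(z(t)+e')\subseteq E$. By Lemma 5(a) and (11), equation (12) holds at $e'$. Connectedness proves (12).

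By (12) and Lemma 3(c), each of these points $z(t)+e$ is within $2\Gamma R$ of a face on which $p_L$ is constant. Thus $\mathcal O_1$ is covered by $N$ closed balls of radius $2\Gamma R$. Being connected, it has diameter at most
$$4N\Gamma R\le K^{14}\Gamma\rho<\rho'/4.$$
It follows that $\mathcal O_1=\mathcal O$. In particular, $\mathcal O$ is bounded and (7) holds.

*Applying confinement.* Take a trajectory $e(\cdot)$ of some $f+\eta$ that stays in $\mathcal O$, farther than $K\rho$ from $G$. At each time, either $d(e,\Sigma_k^f)>\rho$ or $\dim\mathcal U_\rho^f(e)\le k$. Indeed, if both failed, a point of $\Sigma_k^f$ within $\rho$ of $e$ would belong to $G$.

In the interior of each interval of a $\rho$-partition for $e(\cdot)$, one of these alternatives holds throughout. Lemma 5(b) therefore bounds the total deviation of $e(\cdot)$ by $K\rho$. This is (H), with $K\rho$ in place of $\rho$.

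Proposition 1 and Lemma 5(c) now give $\delta(z,I)\le K^{14}\Gamma\rho$. Using (10) and summing over the partition, the deviation of $x$ is at most $K(K^{14}+5)\Gamma\rho\le\rho'$. ∎

### D. Completing the Proof

*Upper bound.* If $d(x(t),\Sigma_1)>\theta$, then $F$ is constant on the ball of radius $\theta$ around $x(t)$. In that case $x$ is itself the driven path for every $U$, so $\mathrm A_1(\theta)$ holds. Put $\rho_j=(K^{31}\Gamma)^j\theta$. Propositions 2 and 3 give, by induction,
$$\mathrm A_{2j+1}(\rho_j)\quad\text{and}\quad \mathrm B_{2j+1}(K^{15}\rho_j),\qquad j\ge0.$$

If $n=2j$, the first statement applies to every trajectory, because $\Sigma_{n+1}$ is empty. If $n=2j+1$, the second statement applies to every trajectory. In either case, all deviations are at most $K^{31n/2}\Gamma^{\lfloor n/2\rfloor}\theta$.

Now let $\tilde x$ be a perturbed trajectory with $\sup_{\tau\le t}\|U(\tau)\|\le\theta$. On $[0,t]$, the function $\tilde x-U$ is a driven path from $x(0)$. Hence $\|\tilde x(t)-x(t)\|\le\theta+\delta(x,[0,t])$. Since $\theta>0$ was arbitrary and $K\le m^{2n+4}$,
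$$C^*\le K^{16n}\Gamma^{\lfloor n/2\rfloor}\le m^{32n(n+2)}\Gamma^{\lfloor n/2\rfloor}.$$

*Lower bound.* A single jump of $U$ shows that $C^*\ge1$. Let $v=\sum_i\pi_i\mu_i$ be a convex combination, where $\mu_i\in\mathcal M(p_i)$ and $\|p_i-p\|\le r$. Take $\lambda=-v$ and $h>0$.

Hold $\tilde x$ at $p$ for time $h$. Then let it cycle through the points $p_i$, spending time $\pi_ih$ at $p_i$ with $\zeta=\mu_i-v$. After any number of cycles, return it to $p$. The integral of $\zeta$ over a cycle is zero. Thus $U=\tilde x-p-\int\zeta$ has norm at most $r+2h\operatorname{diam}\mathcal M$.

Along the unperturbed trajectory from $p$, the function $\Phi(x)+v^Tx$ decreases at rate $\|\dot x\|^2$. This function is bounded below, so the last affine piece of the trajectory is stationary and lies in $F^{-1}(v)$. Taking enough cycles gives
$$d(p,F^{-1}(v))\le C^*(r+2h\operatorname{diam}\mathcal M).$$
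Letting $h\to0$ proves $\Gamma\le C^*$. ∎

## V. Proof of Theorem 2

The example is a chain of thin wedges. An oscillation along one wedge drives the state along the next, with gain $1/\epsilon$. One auxiliary coordinate for each additional wedge prevents the static gains from multiplying.

Name $2\ell$ of the coordinates $h_0,\dots,h_\ell,s_2,\dots,s_\ell$, and put $s_1=0$. If $n$ is odd, the last coordinate is unused. For $1\le k\le\ell$, define the linear functions
$$\alpha_k=s_k-h_{k-1},\qquad \alpha'_k=h_{k-1}-s_k-\epsilon h_k.$$
Let
$$\Phi_k=\max\{0,\alpha_1,\alpha_1',\dots,\alpha_k,\alpha_k'\},\qquad F_k=-\partial\Phi_k,$$
with $\Phi_0=0$. Our system is $F_\ell$. Its nonzero drifts $a_k=-\nabla\alpha_k$ and $a_k'=-\nabla\alpha_k'$ have norm at most $3/2$. They satisfy $a_k+a_k'=\epsilon e_k$, where $e_k$ is the unit vector of the coordinate $h_k$.

### A. The Static Condition Number

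For any FPCS system, point $x$, and radius $r$, define
$$\sigma_\mu=\begin{cases}\Phi(x)+\mu^Tx-b_\mu,&\mu\in\mathcal U_r(x),\\0,&\text{otherwise.}\end{cases}\tag{13}$$
If $\mu\in\mathcal M(y)$ with $\|y-x\|\le r$, and $\mu'\in\mathcal M(x)$, then $\sigma_\mu\le(\mu-\mu')^T(x-y)$. Hence
$$0\le\sigma_\mu\le r\operatorname{diam}\mathcal M.\tag{14}$$

For $F_\ell$, choose a vector $u$ with
$$\alpha_k(u)=\sigma_{a_k}-\sigma_0,\qquad \alpha'_k(u)=\sigma_{a_k'}-\sigma_0 .$$
These prescribed values have absolute value at most $3r$. A solution is given by
$$h_0=-\alpha_1,\qquad h_k=-(\alpha_k+\alpha_k')/\epsilon,\qquad s_k=\alpha_k+h_{k-1},$$
with any unused coordinate set to zero. Each coordinate of $u$ has absolute value at most $8r/\epsilon$.

At $x+u$, the piece with drift $\mu$ has value $-\mu^Tx+\sigma_\mu-\sigma_0$. All drifts of $\mathcal U_r(x)$ are therefore active there. Thus $\Gamma\le8\sqrt n/\epsilon$.

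### B. Nested Cycles

A *$k$-cycle of height $H>0$ and size $\theta$* is a perturbed trajectory of $F_k+\lambda$, on some interval $[0,T]$, with the following properties.

1. The field satisfies $-\lambda=\sum_{j=1}^kp_j(a_j+a_j')$, where $p_j\ge0$ and $\sum_jp_j<1/6$.
2. We have $\tilde x(0)=\tilde x(T)=0$, $U(T)=0$, and $\|U\|\le\theta$.
3. Along $\tilde x$, we have $\Phi_k=0$, and all coordinates other than $h_0,\dots,h_k$ vanish.
4. Along $\tilde x$, we have $0\le h_k\le H$, and the value $H$ is attained.

The path $\tilde x(t)=U(t)=(\sin t)e_0$ on $[0,\pi]$ is a $0$-cycle of height and size $1$. By homogeneity, rescaling a cycle to $c\,\tilde x(t/c)$ multiplies its height and size by $c$ and preserves its field.

**Lemma 6 (Amplification).** *Let $1\le k\le\ell$. If there is a $(k-1)$-cycle of height $H$ and size $\theta$, then for every $\theta'>\theta$ there is a $k$-cycle of height $H/\epsilon$ and size $\theta'$.*

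*Proof.* We prescribe $\tilde x$ and $\zeta$, and let $U=\tilde x-\int\zeta$. At first we use the field $\lambda$ of the given cycle. Choose an integer $q$ so large that $\tau=H/(\epsilon^2q)$ satisfies $4\tau\le\theta'-\theta$.

Rest at the origin for unit time with $\zeta=0$, which property 1 allows. Then perform $q$ rounds. Round $i$ begins with a jump of $h_k$ to $i\epsilon\tau$, so that $\epsilon h_k=iH/q$. In the coordinates $h_0,\dots,h_{k-1}$, run the given cycle scaled by $i/q$. Throughout this motion,
$$\alpha_k=-h_{k-1}\le0,\qquad \alpha_k'=h_{k-1}-iH/q\le0.$$
Hence $\Phi_k=0$, and the drifts used by the old cycle remain active.

Insert two pauses in each round, during which $\tilde x$ is constant.

- At a time when $h_{k-1}=iH/q$, the drift $a_k'$ is active. Pause for time $\tau$, with $\zeta=a_k'+\lambda$.
- At the end of the old cycle, $0$, $a_k$, and all $a_j,a_j'$ with $j<k$ are active. By property 1, their convex hull contains $\frac12a_k-\frac32\lambda$. Pause for time $2\tau$, with $\zeta=\frac12a_k-\frac12\lambda$.

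The integral of $\zeta$ over the old cycle is zero. The pauses contribute $\tau(a_k+a_k')=\epsilon\tau e_k$, which equals the initial jump. Thus $U$ returns to zero at the end of each round, and $\|U\|\le\theta+3\tau$ throughout. The last round ends at some time $T'$, in the state $(H/\epsilon)e_k$.

Now change the field to $\lambda-p_k\epsilon e_k$, keeping $\tilde x$ and the selected elements of $F_k$ unchanged. Choose $p_k>0$ so small that property 1 holds and $p_k\epsilon T'<\min\{\tau,H/\epsilon\}$. The change adds $p_k\epsilon t\,e_k$ to $U(t)$.

After time $T'$, select $-\lambda\in F_k(\tilde x)$, so that $\zeta=-p_k\epsilon e_k$. Decrease $h_k$ linearly to zero over a period of length $H/(p_k\epsilon^2)-T'$. During this period, $U$ moves linearly from $p_k\epsilon T'e_k$ to zero. The result is a $k$-cycle of height $H/\epsilon$ with $\|U\|\le\theta+4\tau\le\theta'$. ∎

By induction, there are $\ell$-cycles of height $\epsilon^{-\ell}$ whose size is arbitrarily close to $1$. By property 1, the corresponding unperturbed trajectories stay at the origin. Hence $C^*\ge\epsilon^{-\ell}$, which proves Theorem 2. ∎

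## VI. Discussion

### A. Implications

In dimensions up to three, Theorem 1 determines the best constant of each individual system from its static geometry, up to a factor polynomial in $m$. Theorem 2 shows that, from dimension four on, the ratio $C^*/\Gamma$ is unbounded even for fixed $m$.

The exponential lower bound does not depend on the requirement of uniformity in $\lambda$. Each cycle uses one fixed field, and $F_\ell+\lambda$ is itself an FPCS system with the same $m$ and $\Gamma$.

By Lemma 2, our upper bound can be expressed in terms of the drifts alone, without reference to the offsets $b_\mu$. For example, suppose that the drifts have integer entries of absolute value at most $B\ge1$. Cramer's rule and Hadamard's inequality allow $\beta=(B\sqrt n)^n$, and $m\le(2B+1)^n$. Therefore
$$\log C^*=O\big(n^3\log(B+1)\big).$$
In comparison, the factor $2^m$ in [1] is doubly exponential in $n$ when the number of drifts is exponential, as is common in scheduling models.

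### B. Open Problems

1. We have not optimized the power of $m$ in Theorem 1, and we do not claim that it is sharp. Can it be reduced to $O(n)$ while keeping the exponent $\lfloor n/2\rfloor$ of $\Gamma$?
2. Theorem 2 is a worst-case result. Is $C^*$ polynomial in the dimension for structured families, such as the Max-Weight dynamics of an input-queued switch?

## Appendix: Proof of Lemma 2

We use the following sensitivity theorem [12, Theorem 10.5]. Consider two linear programs in $q$ variables with finite optima, the same objective, and constraints $Ay\ge b$ and $Ay\ge b'$, respectively. Let $\beta$ bound the absolute values of the entries of the inverses of all nonsingular submatrices of $A$. Then each optimal solution of one program is within $q\beta\|b-b'\|_\infty$, in the maximum norm, of an optimal solution of the other.

Fix $x$, $r$, and $v\in\operatorname{Conv}\mathcal U_r(x)$. The set $F^{-1}(v)$ consists of the $p$-components of the optimal solutions of
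$$\min\{v^Tp+s:\ \mu^Tp+s\ge b_\mu\text{ for all }\mu\in\mathcal M\}.$$
Replace $b_\mu$ by $b_\mu+\sigma_\mu$, with $\sigma$ as in (13). All drifts of $\mathcal U_r(x)$ then become active at $x$, so $(x,\Phi(x))$ is optimal for the modified program. By (14) and the sensitivity theorem with $q=n+1$,
$$d(x,F^{-1}(v))\le(n+1)^{3/2}\beta\,r\operatorname{diam}\mathcal M.$$
This proves the lemma. ∎
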